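# The Price of the Anchor: Quadratic and Exponential Lower Bounds for Optimal Top-Two Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored top-two algorithms AT2 and IAT2 of Bandyopadhyay, Juneja and Agrawal choose between the empirical best arm and a challenger by the sign of an anchor function. On every fixed instance their expected sample complexity matches the lower bound $T^\star\log(1/\delta)$ as $\delta\to0$. We show that this guarantee cannot be made uniform in the number of arms $K$, and that the anchor is responsible. When one Gaussian arm exceeds all others by a small gap $\Delta$, every anchored algorithm needs $\Omega(K^2/\Delta^2)=\Omega(KT^\star)$ samples, whatever its challenger and stopping rules. We prove a matching upper bound for IAT2, which becomes first-order optimal only when $\delta$ is exponentially small in $K$. Even as $\delta\to0$, on an instance with $T^\star<11$, the $(1-\delta)$-quantile of the stopping time of both algorithms is $2^{K/2}\log(1/\delta)$ up to factors polynomial in $K$. The top-two algorithm with a fair coin has neither defect. Overriding the anchor in every third round removes both defects and preserves asymptotic optimality.

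## 1 Introduction

In fixed confidence best arm identification (BAI), a learner samples $K$ arms sequentially and must name the arm with the largest mean, with error probability at most $\delta$. As $\delta\to0$, the smallest achievable expected sample complexity is asymptotic to $T^\star\log(1/\delta)$, where $T^\star$ depends on the instance [7].

Top-two methods [15, 10] pull a leader with a fixed probability and a challenger otherwise. A fair coin loses at most a factor of two asymptotically. Bandyopadhyay, Juneja and Agrawal [1] recover this factor by replacing the coin with an *anchor function* $g$, taken from the first order conditions of the lower bound. Their algorithms pull the leader whenever $g>0$. Their analysis follows a fluid model with a fixed leader, and absorbs the initial phase into a random time of finite expectation. We ask how costly that phase must be.

**Contributions - Lower bound:** Consider the slippage instance $(\Delta,0,\dots,0)$, where $T^\star\asymp K/\Delta^2$. Any algorithm that obeys the anchor needs order $K^2/\Delta^2$ samples even to guess the best arm with constant probability (Theorem 3.1). The algorithm may act arbitrarily when $g\le0$, so no better challenger can help.

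For IAT2 we prove the matching upper bound, with the sharp constant on the confidence term (Theorem 3.2). Thus $\log(1/\delta)\asymp K$ is the scale at which its optimality sets in. At fixed $\delta$, the anchor can lose a factor of order $K/\log K$ to the fair coin it replaces.

**Fluid model:** Each new leader must be sampled until its squared count exceeds the sum of all other squared counts, including those of former leaders. We construct paths on which this sum doubles $K-2$ times and show that their probability is much larger than $\delta$. We also show that the resulting growth rate $2^{K/2}$ is exact (Theorem 4.1). Theorem 5.1 gives a repair.

**Other related literature:** The same test on the counts appears in the ranking and selection procedures of Chen and Ryzhov [4, 5]. Known negative results for such allocation rules are of two kinds:

- Static rate-optimal allocations need order $K\log K$ samples [8].
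- At fixed $K$, procedures that track such allocations can have subexponential error probability [16, 13].

Li, Fan and Hong [12] show that pure greedy sampling succeeds with non-vanishing probability on a linear budget when the gap is fixed. We borrow their comparison of running minima in Appendix C.

Non-asymptotic upper bounds for top-two rules with a fixed leader proportion are given in [9, 14]. Heavy tails of stopping times are studied in [2]. We know of no earlier lower bound showing that an anchored rule loses a polynomial or exponential factor in $K$.

**Roadmap:** Section 2 fixes the setting. Sections 3 to 5 state the results and the ideas behind them. Complete proofs are in the appendix.

**Key limitations:** We treat Gaussian arms. The upper bound in Theorem 3.2 holds in probability, for IAT2 on the slippage instance. The two sides of Theorem 4.1 differ by a polynomial in $K$. Constants are not optimized, and we report no experiments.

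## 2 Problem description and anchored algorithms

**Distributional assumption:** Arm $a$ produces independent $\mathcal N(\mu_a,1)$ samples. Let $S_{a,k}$ be the sum of its first $k$ samples. After $t$ rounds it has count $N_a(t)$, sum $S_a(t)=S_{a,N_a(t)}$ and empirical mean $\widetilde\mu_a(t)$. A pull *at time $t$* is the pull in round $t+1$. We drop $t$ when it is clear.

The *leader* $\hat i$ has the largest empirical mean. With $H(x,y)=xy/(x+y)$, the anchor function and the indexes of [1] are

$$g=\sum_{a\ne\hat i}\frac{N_a^2}{N_{\hat i}^2}-1,\qquad \mathcal I_a=\tfrac12H(N_{\hat i},N_a)(\widetilde\mu_{\hat i}-\widetilde\mu_a)^2 .$$

Write $Q(t)=\sum_aN_a(t)^2$. Then

$$g(t)\le0\quad\Longrightarrow\quad N_{\hat i}=\max_aN_a\quad\text{and}\quad N_{\hat i}^2\ge Q(t)/2\ge t^2/(2K).\tag{1}$$

**Algorithms:** Fix $\alpha\in(0,1)$. At time $t$, if $\min_aN_a<(t+1)^\alpha$, the algorithm makes a *forced* pull of a least sampled arm. Otherwise it pulls the leader if $g>0$ and the challenger if $g\le0$. The challenger minimizes $\mathcal I_a$ in AT2, and $\mathcal I_a+\log N_a$ in IAT2, over $a\neq\hat i$.

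The algorithm $\frac12$-EB-TCI [10] is IAT2 with a fair coin in place of the sign of $g$. We give it the same forced exploration.

**Definition 2.1.** A sampling rule is *$n$-anchored up to $N$* if it first pulls each arm once and then, at every time $t<N$ with $g(t)>0$, pulls either the leader or an arm with fewer than $n$ samples.

Such a rule may be randomized, and it is unrestricted when $g\le0$. AT2 and IAT2 are $\lceil N^\alpha\rceil$-anchored up to $N$.

**Stopping rule:** Put $L=\log(1/\delta)$ and $Z=\min_{a\ne\hat i}\mathcal I_a$. Unless stated otherwise, $\tau_\delta$ is the first $t\ge K$ with $Z(t)>\beta(t,\delta)$. The threshold is nondecreasing in $t$ and satisfies

$$L\le\beta(t,\delta)\le L+C_K\big(1+\log(1+L)+\log\log(et)\big).\tag{2}$$

Both thresholds used in [1] satisfy (2). The one from [11] makes every sampling rule $\delta$-correct.

**Optimal proportions:** If arm 1 is best and $\Delta_a=\mu_1-\mu_a$, the optimal proportions $\omega$ satisfy [7, 1]

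$$\sum_a\omega_a=1,\qquad\omega_1^2=\sum_{a\ne1}\omega_a^2,\qquad\tfrac12H(\omega_1,\omega_a)\Delta_a^2=1/T^\star\quad(a\ne1).\tag{3}$$

Let $\mathbb P_0$ be the law under which all means are zero. Under $\mathbb P_a$, arm $a$ has mean $\Delta\in(0,1]$ and the others have mean zero. For this slippage instance, (3) gives

$$T^\star=2(1+\sqrt{K-1})^2/\Delta^2\le4K/\Delta^2.$$

The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripts show any further dependence.

## 3 A quadratic lower bound for anchored algorithms

**Theorem 3.1 (Lower bound).** Let $N\ge K\ge2$ and $n\ge1$. For every rule that is $n$-anchored up to $N$, and every guess $J$ based on its first $N$ rounds,

$$\frac1K\sum_{a=1}^K\mathbb P_a(J=a)\le\frac1K+C\Delta\Big(\frac{\sqrt N}{K}+\sqrt n\Big).$$

**Corollary 3.1.** There is a universal $c>0$ with the following property. Let $\delta\le1/4$ and $K^\alpha\Delta^{1-\alpha}\le c$. Run AT2 with any challenger rule and any $\delta$-correct stopping and recommendation rules. Then, for some position $a$ of the best arm,

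$$\mathbb P_a\big(\tau_\delta>cK^2/\Delta^2\big)\ge\tfrac18,\qquad\text{and hence}\qquad\mathbb E_a[\tau_\delta]\ge\tfrac c{32}\,K\,T^\star .$$

The condition on $\Delta$ says that forced exploration alone does not solve the problem by time $K^2/\Delta^2$. The linear growth in $K$ reported in Experiment 4 of [1] is for $\Delta=2$, which is outside this range.

**Proof idea of Theorem 3.1:** Until the best arm has about $\Delta^{-2}$ samples, the data resemble $\mathbb P_0$. A centered walk started at height $\sqrt m$ stays positive for $t$ steps with probability about $\sqrt{m/t}$. Giving $m$ samples to each of $K$ arms therefore starts positive excursions of lengths up to $K^2m$. While several long excursions compete, no count dominates, so $g>0$ and the algorithm has to follow them.

To handle arbitrary challengers we use the potential

$$U(t)=\sum_aS_a(t)^+ .$$

A trigonometric martingale gives an inequality between $t$, $U(t)$ and $Q(t)$ that holds for every sampling rule. Combined with (1), it shows that $U(t)=O(\sqrt N)$ at all times $t\le N$ with $g\le0$. Pulls of a leader with positive sum add almost nothing to $\mathbb E_0U$. Finally, the advantage over random guessing is $O(\Delta\,\mathbb E_0U(N)/K)$. The proof is in Appendix B.

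### 3.1 Matching guarantees

**Theorem 3.2 (Upper bound for IAT2).** Let $\eta\in(0,1)$ and $K^\alpha\Delta^{1-\alpha}\le1$. On the slippage instance, with probability at least $1-\eta$, IAT2 stops and

$$\tau_\delta\le(1+\eta)\,T^\star\beta(\tau_\delta,\delta)+C_{\eta,\alpha}\,K^2/\Delta^2 .$$

The proof is in Appendix C.

**Remark 3.1 (Onset of optimality).** Take $\Delta=K^{-p}$ with $p>\alpha/(1-\alpha)$, and place the best arm uniformly at random. Let $K\to\infty$ and $\delta\to0$, with either threshold of [1]. The two theorems give the following for IAT2.

- If $L/K\to0$, then $\tau_\delta/(T^\star L)\to\infty$ in probability.
- If $L/K\to\infty$, then $\tau_\delta/(T^\star L)\le1+o(1)$ in probability.

## 4 Fluid dynamics with a changing leader

In the fluid model of [1], a phase with $g>0$ occurs at most once. A change of leader can restart it. Suppose arms $1,2,\dots$ lead in turn, and arm $j$ has count $x_j$ when it brings $g$ back to zero. Then

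$$x_j^2\ge x_1^2+\dots+x_{j-1}^2 .\tag{4}$$

The sum of squares therefore doubles with each leader, however easy the arms are to tell apart.

The *ladder* is the instance $\mu_j=j$ for $j=1,\dots,K$. Allocating $4$ samples to its best arm and $4/(K-j)^2$ to each arm $j<K$ makes every index at the true means at least one. Hence $T^\star\le4+4\pi^2/6<11$.

**Theorem 4.1 (Exponential quantiles).** Fix $K\ge3$ and $\alpha\in(0,1)$. On the ladder, for all sufficiently small $\delta$, both AT2 and IAT2 satisfy

$$\mathbb P\Big(\tau_\delta>2^{K/2-1}\big\lfloor L/K^4\big\rfloor\Big)\ge\tfrac12\delta^{2/3},\qquad\mathbb P\Big(\tau_\delta>51K\,2^{K/2}L\Big)\le\delta .$$

A bound on $\tau_\delta$ holding with probability $1-\delta$ is the classical notion of sample complexity. On the ladder, successive elimination [6] achieves $O(L)$ as $\delta\to0$, with a universal constant. Theorem 4.1 shows that AT2 and IAT2 admit no such bound of the form $\mathrm{poly}(K)\,T^\star L$.

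**Proof idea of Theorem 4.1:** We lower the mean of an initial block of samples of each arm, using longer blocks for better arms. The challenger rule keeps the hidden arms at nearly equal counts. They therefore emerge in increasing order, and (4) applies. The change of measure costs only a polynomial in $K$ times the block length. The proof is in Appendix D.

## 5 Relaxing the anchor

*Relaxed AT2* (RAT2) follows IAT2 with one exception. In an unforced round whose number is divisible by three, it pulls whichever of the leader and the challenger has fewer samples.

**Theorem 5.1.** Statements 1 and 2 hold for both RAT2 and $\frac12$-EB-TCI.

1. Suppose the best mean exceeds all others by at least $\Delta\in(0,1]$. With probability at least $1-\eta$, the algorithm stops and $\tau_\delta\le C_\eta K\Delta^{-2}\big(\beta(\tau_\delta,\delta)+\log K\big)$.
2. On the ladder, $\mathbb P(\tau_\delta>201KL)\le\delta$ for all sufficiently small $\delta$.
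3. On every Gaussian instance with a unique best arm, RAT2 satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/L\le T^\star$.

**Proof idea of Theorem 5.1:** Before stopping, the leader and the challenger are never both heavily sampled. Pulling the less sampled one regularly therefore bounds the running time. By (3), the best arm needs at most half of the samples, so the remaining two thirds of the rounds still bring $g$ to zero. The proof is in Appendix E.

## 6 Conclusion

The anchor describes the optimal allocation once the leader is correct. Enforcing it before then costs a factor $K$ on typical paths of the slippage instance. On the ladder it costs a factor $2^{K/2}$, up to polynomial terms, on paths of probability larger than $\delta$. Enforcing it in only two rounds out of three keeps the asymptotic benefit and avoids both costs.

# Appendix

## A Outline and standard tools

Appendices B to E prove Theorems 3.1, 3.2, 4.1 and 5.1, in that order. Here we collect the tools they use.

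Let $\xi$ be standard normal and $W_k$ a standard Gaussian random walk. Ville's inequality gives $\mathbb P(\exists k:W_k>a+bk)\le e^{-2ab}$ for $a,b>0$. Hence

$$\mathbb P(\exists k\ge m:|W_k|>xk)\le2e^{-mx^2/2},\qquad\mathbb P(\exists j:W_j>x(m+j))\le e^{-2mx^2}.\tag{5}$$

Apply the maximal inequality $\mathbb P(\max_{k\le s}|W_k|>x)\le2e^{-x^2/(2s)}$ on each block $(m2^{-i-1},m2^{-i}]$. For $y>0$ this gives

$$\mathbb P\big(\exists\,1\le k\le m:W_k^2/k+\log k>\log m+y\big)\le\sum_{i\ge0}2e^{-(y+i\log2)/4}\le13e^{-y/4}.\tag{6}$$

The normal law has increasing hazard rate. So for $x\ge0$, the law of $\xi-x$ given $\xi>x$ is stochastically dominated by $|\xi|$. We call this the *overshoot bound*.

Under forced exploration, either some round in $(t/2,t]$ is unforced or all of them are forced. Thus

$$\min_aN_a(t)\ge\min\{(t/2)^\alpha,\lfloor t/(2K)\rfloor\}.\tag{7}$$

**Lemma A.1.** For $z\in\mathbb R$, $\epsilon\ge0$ and integer $T\ge0$,

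$$\mathbb P(z+W_j+\epsilon j\ge0\text{ for all }0\le j\le T)\le C(z^++1)\big(\epsilon+(T+1)^{-1/2}\big).$$

*Proof.* We may assume $z\ge0$ and $T\ge1$. The probability increases with $\epsilon$, so we may also assume $T^{-1/2}\le\epsilon\le1$.

Let $Y_j=z+W_j+\epsilon j$, let $\rho$ be the first $j$ with $Y_j<0$, and put $\phi(y)=1-e^{-2\epsilon y}$. Then $\phi(Y_j)$ is a martingale. Optional stopping and the overshoot bound give

$$\mathbb E[\phi(Y_T)^+\mathbf 1\{\rho>T\}]\le2\epsilon z+\mathbb Ee^{2\epsilon|\xi|}-1\le C\epsilon(z+1).$$

Both factors on the left are nondecreasing in the increments. By Harris's inequality [3], the left side is at least $\mathbb E[\phi(Y_T)^+]\,\mathbb P(\rho>T)$. Finally, $\mathbb E[\phi(Y_T)^+]\ge(1-e^{-2})/2$, because $Y_T\ge\epsilon T$ with probability $1/2$. ∎

## B Proof of Theorem 3.1

**Lemma B.1.** Fix $\lambda,z>0$ and any sampling rule. With $\mathbb P_0$-probability at least $1-e^{-z}$, for all $t$,

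$$\tfrac38\lambda^2t\le4\lambda U(t)+4\lambda^4Q(t)+64z .$$

*Proof.* Let $m=\lfloor\lambda^{-2}\rfloor$ and

$$f_{a,k}=2\lambda S_{a,k}+1-e^{\lambda^2(k\wedge m)/2}\cos(\lambda S_{a,k\wedge m}).$$

Then $F(t)=\sum_af_{a,N_a(t)}$ is a martingale with $F(0)=0$. Each increment $D$ is a $4\lambda$-Lipschitz function of the new sample. Gaussian concentration [3] gives $\mathbb E[e^{-\theta D}\mid\text{past}]\le e^{8\theta^2\lambda^2}$.

Apply Ville's inequality with $\theta=1/64$. With probability at least $1-e^{-z}$,

$$F(t)\ge-\lambda^2t/8-64z\quad\text{for all }t.$$

Now write $y=\lambda S_{a,k}$ and $v=\lambda^2k$. If $v\le1$, then $1-\cos y\le|y|$ gives

$$f_{a,k}=2y+e^{v/2}(1-\cos y)-(e^{v/2}-1)\le4y^+-v/2 .$$

If $v>1$, then $f_{a,k}\le2y+3\le4y^+-v/2+4v^2$. Summing over arms,

$$F(t)\le4\lambda U(t)-\lambda^2t/2+4\lambda^4Q(t).$$

The two bounds on $F(t)$ give the claim. ∎

**Lemma B.2.** For any sampling rule and any $A\ge1$,

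$$\mathbb P_0\big(\exists t\le N:\ g(t)\le0,\ U(t)>A\sqrt N\big)\le Ce^{-cA}.$$

*Proof.* Suppose $t$ is such a time, and let $h$ be the leader's empirical mean. Then $h>0$ and $U(t)\le ht$.

Choose $i\ge0$ so that $s=N2^{-i}$ satisfies $s/2<t\le s$. Then $h\sqrt s>A2^{i/2}$. Choose $j\ge0$ so that $u=A2^{i/2+j}$ satisfies $u<h\sqrt s\le2u$. We bound the probability separately for each pair $(i,j)$.

Apply Lemma B.1 with $\lambda=64u/\sqrt s$ and $z=u^2$. We have $\lambda/64<h\le\lambda/32$, so $4\lambda U(t)\le\lambda^2t/8$. Also $64z\le\lambda^2t/8$. Outside an event of probability $e^{-u^2}$, it follows that

$$Q(t)\ge\frac t{32\lambda^2}\ge\frac s{64\lambda^2}.$$

By (1), $N_{\hat i}\ge\sqrt s/(12\lambda)$. Therefore $S_{\hat i}=hN_{\hat i}\ge\sqrt s/768$.

Put $\gamma=u/\sqrt s$ and $w_a=\gamma S_a-\gamma^2N_a/2$. Since $\gamma<h$,

$$w_{\hat i}\ge\gamma S_{\hat i}/2\ge u/1536 .$$

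The process $\sum_a(e^{w_a}-1-w_a)$ is a sum of nonnegative terms. It is a submartingale whose mean at time $\lfloor s\rfloor$ is at most $u^2/2$. By Doob's inequality, the pair $(i,j)$ contributes at most

$$e^{-u^2}+\frac{u^2/2}{e^{u/1536}-1-u/1536}\le Ce^{-cu}.$$

Summing over $i,j\ge0$ proves the lemma. ∎

**Lemma B.3.** A rule that is $n$-anchored up to $N$ satisfies $\mathbb E_0U(N)\le C(\sqrt N+K\sqrt n)$.

*Proof.* Let $\psi(x)=(x+1)\mathbf 1\{x>0\}$. For $x>0$, the overshoot bound and $\mathbb E|\xi|<1$ give

$$\mathbb E\psi(x+\xi)=x+1-\mathbb E[(x+\xi+1)\mathbf 1\{x+\xi\le0\}]\le\psi(x).$$

For every $x$ we have $|\psi(x+\xi)-\psi(x)|\le|\xi|+1$.

Add the first $n$ samples of every arm to the initial $\sigma$-field, and define

$$V(t)=\sum_a\psi(S_{a,N_a(t)\vee n}),\qquad\Gamma=\sum_a\Big(1+\max_{k\le n}S_{a,k}^+\Big).$$

Then $|V(t)-U(t)|\le\Gamma$ for all $t$, and $\mathbb E_0\Gamma\le3K\sqrt n$.

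Consider the Doob decomposition of $V$. Its martingale part $M$ has increments of variance at most 4, so $\mathbb E_0\max_{t\le N}|M(t)|\le4\sqrt N$. Its predictable increments are at most 2. They are nonpositive when the pulled arm has fewer than $n$ samples or has a positive sum.

Call a time $t\in[K,N)$ *free* if $g(t)\le0$ or $U(t)=0$. At any other time, the rule pulls an arm with fewer than $n$ samples or a leader with positive sum. Let $\sigma$ be the last free time, or $0$ if there is none. On every path,

$$U(N)\le U(\sigma)+2\Gamma+2+2\max_{t\le N}|M(t)| .$$

Lemma B.2 gives $\mathbb E_0U(\sigma)\le C\sqrt N$, which completes the proof. ∎

**Proof of Theorem 3.1:** The likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ after $t$ rounds is $\Lambda(t)=\exp(\Delta S_a(t)-\Delta^2N_a(t)/2)$. Let $\sigma$ be the first time that $S_a\ge1/\Delta$.

On $\{\sigma>N\}$ we have $(\Lambda(N)-1)^+\le2\Delta S_a(N)^+$. On the complement, optional stopping, the overshoot bound and Doob's inequality give

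$$\mathbb E_0[\Lambda(N);\sigma\le N]=\mathbb E_0[\Lambda(\sigma);\sigma\le N]\le C\,\mathbb P_0(\sigma\le N)\le C\Delta\,\mathbb E_0S_a(N)^+ .$$

Therefore

$$\mathbb P_a(J=a)-\mathbb P_0(J=a)\le\mathbb E_0(\Lambda(N)-1)^+\le C\Delta\,\mathbb E_0S_a(N)^+ .$$

Average over $a$ and apply Lemma B.3. ∎

**Proof of Corollary 3.1:** Take $c\le1/2$, $N=\lceil cK^2/\Delta^2\rceil$ and $n=\lceil N^\alpha\rceil$. Since $\Delta\le c$, we have $K\le N\le2cK^2/\Delta^2$. It follows that $\Delta\sqrt N/K\le\sqrt{2c}$ and $\Delta\sqrt n\le\sqrt2\,c$. For small $c$, the last term in Theorem 3.1 is at most $1/8$.

Continue the rule after it stops by pulling the leader. Let $J$ be the recommendation if $\tau_\delta\le N$, and any arm otherwise. Then $\mathbb P_a(\tau_\delta\le N)\le\mathbb P_a(J=a)+\delta$. The average of the right side over $a$ is at most $\frac12+\frac18+\frac14=\frac78$. ∎

## C Proof of Theorem 3.2

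### C.1 The time needed to reach a given arm

**Lemma C.1.** Run IAT2 without stopping. For every $\eta>0$ there is $C_\eta$ such that, for all $K\ge2$, $n\ge1$ and $t\ge C_\eta K^2n$,

$$\mathbb P_0(N_1(t)<n)\le\eta .$$

*Proof.* We discard a bounded number of events of probability at most $\eta$, and rescale $\eta$ at the end. Once $N_1$ reaches $n$, let the rule pull the leader forever. This does not change the event in the lemma. The modified rule is $n$-anchored, because every earlier forced pull has count at most $N_1<n$.

*Step 1: Challengers have small counts.* By (5) and (6), we can choose $y\ge1$, depending only on $\eta$, so that with probability at least $1-\eta$,

$$S_{1,k}^2/k+\log k\le\log n+y\quad(k\le n),\qquad|S_{a,k}|/k\le n^{-1/2}\quad(\text{all }a,\ k\ge y\sqrt Kn).$$

Indeed, the failure probability is at most $13e^{-y/4}+2Ke^{-y\sqrt K/2}$.

Suppose $t\ge2yKn$, $N_1(t)<n$ and $g(t)\le0$. By (1), the leader has at least $y\sqrt Kn$ samples, so it is not arm 1. Moreover,

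$$\mathcal I_1+\log N_1\le N_1\widetilde\mu_{\hat i}^2+N_1\widetilde\mu_1^2+\log N_1\le\log n+y+1 .$$

The challenger therefore has fewer than $n'=\lceil e^{y+2}\rceil n$ samples. Put $N=AK^2n'$, where the integer $A\ge1$ is chosen in Step 3. We have shown:

> (∗) At times $t\ge N$ with $N_1(t)<n$, an arm with at least $n'$ samples is pulled only if it is the leader and $g>0$.

*Step 2: The leader's mean stays almost nonnegative.* Lemma B.3 gives $\mathbb E_0U(N)\le C\sqrt N$. Use Markov's inequality, and apply Lemma B.1 with $z=\log(1/\eta)$ and $\lambda=b/\sqrt N$, where $b$ is large in terms of $\eta$. With probability at least $1-2\eta$, we get $Q(N)\ge N^2/(16b^2)$. The most sampled arm then has at least $Q(N)/N\ge N/(16b^2)$ samples.

Since $\mathbb E_0\sum_aS_a(N)^2=N$, the sum of this arm is at least $-\sqrt{N/\eta}$ with probability at least $1-\eta$. Apply the second bound in (5) to its future samples. With probability at least $1-4\eta$, its empirical mean, and hence the leader's, satisfies

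$$\widetilde\mu_{\hat i}(t)\ge-\epsilon:=-x/\sqrt N\qquad\text{for all }t\ge N .\tag{8}$$

Here $x$ depends on $\eta$ and not on $A$.

*Step 3: All arms but one have bounded total count.* Define

$$k_a=N_a(N)\vee n',\qquad s_a=S_{a,k_a}^++1,\qquad\rho_a=\inf\{j\ge0:S_{a,k_a+j}<-\epsilon(k_a+j)\}.$$

Then $k_a\le N$ and $\sum_ak_a\le2N$. Also $\mathbb E_0\sum_as_a\le\mathbb E_0U(N)+2K\sqrt{n'}\le C\sqrt N$.

Let $\mathcal G$ be generated by the first $N$ rounds and the first $n'$ samples of each arm. Given $\mathcal G$, the samples of each arm beyond $k_a$ are independent standard normals. Lemma A.1 gives

$$\mathbb P_0(\rho_a>j\mid\mathcal G)\le C(s_a+\epsilon k_a)\big(\epsilon+(j+1)^{-1/2}\big).\tag{9}$$

By (∗) and (8), $N_a\le k_a+\rho_a$ as long as $N_1<n$.

Call arm $a$ *young* if $N_a(N)<n'$, and *old* otherwise. At least one arm is old. By (9), the probability that some young arm has $\rho_a>N$ is at most

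$$CK(2\sqrt{n'}+\epsilon n')(x+1)/\sqrt N\le C(x+1)^2/\sqrt A .$$

Choose $A$ to make this at most $\eta$.

For an old arm, let $m_a=\min_{k\ge k_a}S_{a,k}/k$, attained at $k=\kappa_a$. Almost surely these minima exist, are negative and are distinct. Let $a^*$ be the old arm with the largest $m_a$. Any other old arm lies below $a^*$ when its count is $\kappa_a$. By (∗), it therefore has $N_a\le\kappa_a$ as long as $N_1<n$. This is the comparison used for greedy sampling in [12].

To bound $\kappa_a$, let $T=DN$ for an integer $D\ge2$, and put

$$Y=\sup_{j\ge0}\frac{S_{a,T}-S_{a,T+j}}{T+j}\ge0 .$$

This variable is independent of $\mathcal G$ and of $(S_{a,k})_{k\le T}$ jointly. By (5), $\mathbb E_0Y^2\le1/(2T)$.

If $\kappa_a>2T$, then $S_{a,T}\ge m_aT$ and $m_a<0$ give

$$m_a\ge S_{a,T}/\kappa_a-Y\ge m_a/2-Y .$$

Thus $m_a\ge-2Y$, so $S_{a,k}\ge-2Yk$ for $k_a\le k\le T$. Apply Lemma A.1 conditionally on $Y$ and then integrate over $Y$:

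$$\mathbb P_0(\kappa_a>2T\mid\mathcal G)\le C\big(s_a/\sqrt T+k_a/T\big).$$

The sum of these bounds has expectation at most $C/\sqrt D$. Choose $D$ to make it at most $\eta$.

*Step 4: The anchor controls the remaining arm.* Outside the discarded events, and while $N_1<n$, the arms other than $a^*$ have total count at most

$$R=\sum_a\big(k_a+\min\{\rho_a,2T\}\big).$$

Summing (9) over $j<2T$ gives

$$\mathbb E_0R\le2N+C(1+x)\sqrt N(\epsilon T+\sqrt T)\le C_\eta N .$$

By (∗), after time $N$ the arm $a^*$ is pulled only when its count is below the Euclidean norm of the other counts. Its count is therefore also at most $R$. Every $t\ge N$ with $N_1(t)<n$ thus satisfies $t\le2R$. Markov's inequality finishes the proof. ∎

### C.2 Allocations once the leader is correct

Let arm 1 be best. Write $\|N_{-1}\|=(\sum_{a\ne1}N_a^2)^{1/2}$ and $w=\max_{a,b\ne1}\log(\omega_a/\omega_b)$. On the slippage instance, $w=0$. Below, $\varepsilon>0$ is smaller than a suitable universal constant.

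**Lemma C.2.** Suppose that at some time

$$|\widetilde\mu_1-\widetilde\mu_b-\Delta_b|\le\varepsilon\Delta_b\ \ (b\ne1),\qquad\|N_{-1}\|\le(1+\varepsilon)N_1,\qquad T^\star w\le\varepsilon N_1 .$$

Then the IAT2 challenger $a$ satisfies $N_a\le(1+C\varepsilon)\,\omega_aT^\star(Z+w)$.

*Proof.* Let $r_b=N_b/\omega_b$ for all arms. For $b\ne1$, (3) shows that $T^\star\mathcal I_b$ lies between $(1-\varepsilon)^2J_b$ and $(1+\varepsilon)^2J_b$, where

$$\frac1{J_b}=\frac{p_b}{r_1}+\frac{1-p_b}{r_b},\qquad p_b=\frac{\omega_b}{\omega_1+\omega_b}\le\frac12 .$$

By the choice of the challenger, $r_b\le r_a$ implies $\mathcal I_a\le\mathcal I_b+w$.

First let $b\ne1$ minimize $r_b$. Since $r_b\omega_1\le\|N_{-1}\|$, both $r_b$ and $J_b$ are at most $(1+\varepsilon)r_1$. If $r_a>r_1$, then $J_a\ge2r_1r_a/(r_1+r_a)$, and so

$$(1-\varepsilon)^2\frac{2r_a}{r_1+r_a}\le(1+\varepsilon)^3+\varepsilon .$$

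In every case, therefore, $r_a\le(1+C\varepsilon)r_1$.

Now let $b$ attain $Z$. If $r_b\le r_a$, then $\mathcal I_a\le Z+w$ and $J_a\ge\min(r_1,r_a)$. If $r_b>r_a$, then $J_b\ge\min(r_1,r_a)$. Both cases give $(1-\varepsilon)^2\min(r_1,r_a)\le T^\star(Z+w)$, and the claim follows. ∎

**Lemma C.3.** Let $x,y\ge0$. Suppose that at times in $[t_1,t)$, arm 1 is pulled only when $N_1\le\|N_{-1}\|$, and each $a\ne1$ only when $N_a\le\omega_ax+y$. Then $t\le x+2t_1+2K(y+1)$.

*Proof.* For $a\ne1$ we have $N_a(t)\le\omega_ax+N_a(t_1)+y+1$. Put $E=t_1+(K-1)(y+1)$. By (3), the sum of these counts is at most $(1-\omega_1)x+E$, and their Euclidean norm is at most $\omega_1x+E$. Hence $N_1(t)\le\omega_1x+E+1$. Adding the bounds proves the lemma. ∎

**Proof of Theorem 3.2:** Label the best arm 1. Take $\varepsilon$ small in terms of $\eta$, and let $n=\lceil b/\Delta^2\rceil$. By (5) and (6), for $b$ large in terms of $\eta$ and $\varepsilon$, the following hold with probability at least $1-\eta/2$:

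- The empirical mean of arm 1 is within $\varepsilon\Delta/2$ of $\Delta$ at all counts $k\ge n$.
- The empirical mean of each other arm is within $\varepsilon\Delta/2$ of $0$ at all counts $k\ge Kn$.
- For $a\ne1$ and $k\le Kn$, $S_{a,k}^2/k+\log k\le\log(Kn)+bK$.

The event $\{N_1(t_1)<n\}$ depends on arm 1 only through its first $n$ samples. Their likelihood ratio has second moment $e^{n\Delta^2}\le e^{b+1}$ under $\mathbb P_0$. By Cauchy–Schwarz and Lemma C.1, there is a deterministic $t_1\in[2K^2n,C_\eta K^2n]$ with $\mathbb P_1(N_1(t_1)<n)\le\eta/2$. We work outside this event as well.

Fix $t\le\tau_\delta$ and consider a time in $[t_1,t)$. A suboptimal arm with at least $Kn$ samples is not the leader. By (1), $g\le0$ then implies that arm 1 leads. So arm 1 is pulled only when forced or when it leads with $g>0$. In both cases $N_1\le\|N_{-1}\|$.

Suppose an arm $a\ne1$ with $N_a\ge Kn$ receives an unforced pull. It is then the challenger, and $g\le0$. There are two cases.

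**Case I:** Every suboptimal arm has at least $Kn$ samples. Lemma C.2 gives $N_a\le(1+C\varepsilon)\omega_aT^\star\beta(t,\delta)$.

**Case II:** Some arm $j\ne1$ has $N_j<Kn$. Then

$$\frac{N_a\Delta^2}{16}+\log(Kn)\le\mathcal I_a+\log N_a\le\mathcal I_j+\log N_j\le4Kn\Delta^2+\log(Kn)+bK .$$

Hence $N_a\le80Kn$.

Forced pulls occur at counts below $t^\alpha$. Lemma C.3 now gives

$$t\le(1+C\varepsilon)T^\star\beta(t,\delta)+C_\eta K^2/\Delta^2+2Kt^\alpha .$$

If $t\ge BK^2/\Delta^2$, the assumption on $\Delta$ gives $t^{1-\alpha}\ge B^{1-\alpha}K^2$. For $B$ large in terms of $\varepsilon$ and $\alpha$, the last term is then at most $\varepsilon t$. So the claimed inequality holds with any $t\le\tau_\delta$ in place of $\tau_\delta$. By (2), $\tau_\delta$ is finite, and the theorem follows. ∎

## D Proof of Theorem 4.1

Throughout this appendix, $K$ and $\alpha$ are fixed and $\delta\to0$.

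### D.1 Lower bound

**Change of measure:** Let $n=\lfloor L/K^4\rfloor$ and $n_j=2(j-1)n$. Under $\widetilde{\mathbb P}$, the first $n_j$ samples of arm $j$ have mean $0$ and its later samples have mean $j$. Let $G$ be the event

$$\big|S_{j,k}/k-j(1-n_j/k)^+\big|\le(\log n)/\sqrt k\qquad\text{for all }j\text{ and all }k\le n^2 .$$

A union bound gives $\widetilde{\mathbb P}(G)\to1$.

Under $\widetilde{\mathbb P}$, the variable $\log(d\widetilde{\mathbb P}/d\mathbb P)$ is normal. Its mean is $\sum_jn_jj^2/2\le K^4n/2\le L/2$, and its variance is at most $L$. It is therefore at most $2L/3$ with probability tending to one. Hence $\mathbb P(G)\ge\frac12\delta^{2/3}$ for small $\delta$.

We work on $G$, and suppose for a contradiction that $\tau_\delta\le2^{K/2-1}n$. All counts up to $\tau_\delta$ are then $O(n)$.

**The algorithm cannot stop early:** At every time, some index involves arm $K$. On $G$ this gives $\sqrt{2Z}\le K\sqrt{N_K}+2\log n$. Since $Z(\tau_\delta)>L\ge K^4n$,

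$$N_K(\tau_\delta)\ge(2-o(1))K^2n>n_K .$$

For $j=1,\dots,K-1$, let $t_j<\tau_\delta$ be the time at which arm $K$ is pulled with count $n_j+n$. These times are increasing.

**Pulls of hidden arms:** By (7), at all times in $[n,\tau_\delta]$ the empirical mean of each arm $j$ is $j(1-n_j/N_j)^++o(1)$, uniformly. Write $M$ and $h$ for the leader's count and empirical mean. Since $n_1=0$, we have $1-o(1)\le h\le K+o(1)$.

Suppose an arm $i$ is pulled with count $k\in[n,n_i]$. Its empirical mean is $o(1)$, so it is not the leader. The pull is not forced, because $k\ge n$. So $i$ is the challenger, $g\le0$ and $M\ge k$.

Its index is $\frac12H(M,k)h^2+o(n)$. The derivative of $H(M,\cdot)$ is at least $1/4$ on $[0,M]$, and the IAT2 penalty is $O(\log n)$. Hence, at such a time,

$$\mathcal I_b\ge\tfrac12H(M,k-n)h^2+n/9\qquad\text{for every }b\ne\hat i .\tag{10}$$

**Arm $j$ leads at time $t_j$:** We first show that $N_i(t_j)\le n_{j+1}$ for $j<i<K$. Otherwise arm $i$ was pulled earlier with count $k=n_{j+1}$. At that time arm $K$ had at most $n_j+n=k-n$ samples and empirical mean $o(1)$. This contradicts (10).

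So all arms above $j$ have empirical mean $o(1)$ at time $t_j$, and $h\le j+o(1)$.

Suppose arm $j$ is not the leader at $t_j$, and let $\ell=N_j(t_j)$. If $\ell\le n_j$, then

$$\mathcal I_j\le\tfrac12H(M,n_j)h^2+o(n).$$

If $\ell>n_j$, then

$$0\le h-\widetilde\mu_j=\frac{hn_j}\ell-(j-h)\Big(1-\frac{n_j}\ell\Big)+o(1)\le\frac{hn_j}\ell+o(1).$$

Since $H(M,\ell)(n_j/\ell)^2\le H(M,n_j)$, the same bound on $\mathcal I_j$ holds. Both cases contradict (10) with $i=K$ and $k=n_j+n$.

**Doubling:** Thus arm $j$ leads at time $t_j$, and $g(t_j)\le0$. The counts $x_j=N_j(t_j)$ satisfy (4), and $x_1\ge n$. Therefore

$$\tau_\delta>t_{K-1}\ge\Big(\sum_{j<K}x_j^2\Big)^{1/2}\ge2^{K/2-1}n,$$

which is the required contradiction. ∎

### D.2 Upper bound

Let $G'$ be the event that $|S_{j,k}/k-j|\le\sqrt{3L/k}$ for all $j$ and all $k\le L^2$. Its complement has probability at most $2KL^2e^{-3L/2}\le\delta/2$. We work on $G'$, at times before $\min(\tau_\delta,\lfloor L^2\rfloor)$.

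Call an arm *large* if it has at least $m=\lceil50L\rceil$ samples. The empirical means of large arms are accurate to within $1/4$, so they are correctly ordered. The index between two large arms is at least $m/16>3L$. The challenger's index is at most $Z+\log t\le2L$. Consequently,

$$\text{the leader and the challenger are never both large.}\tag{11}$$

By (11), a forced pull is never of a large arm. By (1) and (11), neither is a challenger pull. A large arm is therefore pulled only when it leads and $g>0$. It is then the large arm with the highest label.

Let $q$ be the Euclidean norm of $(N_j\vee m)_j$. It starts at $\sqrt Km$ and changes only when a large arm is pulled. Divide time into at most $K$ phases according to the highest large label. Within a phase only one coordinate grows, and it grows to at most the starting value of $q$ plus one. So each phase replaces $q$ by at most $\sqrt2q+1$.

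It follows that $q\le2^{K/2}(\sqrt Km+3)$, and

$$\min(\tau_\delta,\lfloor L^2\rfloor)\le\sqrt Kq\le51K2^{K/2}L .$$

For small $\delta$ the right side is less than $\lfloor L^2\rfloor$, so it bounds $\tau_\delta$. ∎

## E Proof of Theorem 5.1

Call a round *light* if it is forced, or if it pulls a least sampled member of the leader–challenger pair. RAT2 has at least $\lfloor t/3\rfloor$ light rounds among the first $t$. For $\frac12$-EB-TCI, each round is light with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, it has more than $t/4$ light rounds among the first $t$ with probability at least $1-e^{-t/8}$.

**Statement 1:** Let arm 1 be best and put $n=\lceil b/\Delta^2\rceil$. By (5) and (6), for $b$ large in terms of $\eta$, the following hold with probability at least $1-\eta/2$:

- Arm 1 is estimated to within $\Delta/4$ at all counts $k\ge n$.
- Every other arm is estimated to within $\Delta/4$ at all counts $k\ge n\log(eK)$.
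- For $k\le n$, $k(S_{1,k}/k-\mu_1)^2+\log k\le\log n+b$.

Fix $t\le\tau_\delta$, and put $m=e^bn\log(eK)+16\Delta^{-2}\beta(t,\delta)$. Suppose that at some earlier time the leader $i$ and the challenger $j$ both have more than $m$ samples.

If $i\ne1$, then $\widetilde\mu_1\le\widetilde\mu_i\le\mu_1-3\Delta/4$, so $N_1<n$. Hence

$$\mathcal I_1+\log N_1\le N_1(\mu_1-\widetilde\mu_1)^2+\log N_1\le\log n+b<\log N_j .$$

This contradicts the choice of $j$.

If $i=1$, every other arm with more than $m$ samples has index above $m\Delta^2/16\ge\beta(t,\delta)$. The arm attaining $Z\le\beta(t,\delta)$ then has both a smaller index and a smaller count than $j$. This again contradicts the choice of $j$.

Every light round up to $t$ therefore pulls an arm with at most $m$ samples. There are at most $K(m+1)$ such rounds. With probability at least $1-\eta/2$, both algorithms have at least $t/4-C_\eta$ light rounds for all $t$. Thus $t\le4K(m+1)+4C_\eta$ for every $t\le\tau_\delta$, which proves the statement.

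**Statement 2:** The proof of (11) uses only $G'$, the stopping rule and the definition of the challenger. So it applies to both algorithms. On $G'$, there are at most $Km$ light rounds up to $\min(\tau_\delta,\lfloor L^2\rfloor)$, where now $m=\lceil50L\rceil$. Comparing with the lower bounds on light rounds at $t=4Km$ gives

$$\mathbb P(\tau_\delta>4Km)\le\delta/2+e^{-Km/2}\le\delta .$$

For small $\delta$ we have $4Km\le201KL$.

**Statement 3:** Let arm 1 be best, and run RAT2 without stopping. Let $T_\varepsilon\ge K$ be the first time from which the gap condition in Lemma C.2 always holds. By (5) and (7), $\mathbb ET_\varepsilon<\infty$. From time $T_\varepsilon$ on, arm 1 leads.

Put $d(t)=N_1-\|N_{-1}\|$. After $T_\varepsilon$ and while $d<0$, each unforced round not divisible by three raises $d$ by one. Every other round lowers $d$ by at most one. There are at most $K(t^\alpha+1)$ forced rounds up to $t$. Count from the last time in $[T_\varepsilon,t]$ with $d\ge0$, or from $T_\varepsilon$ if there is none. This gives

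$$d(t)\ge-T_\varepsilon-2K(t^\alpha+1)-2 .$$

Also $t\le N_1+\sqrt K\|N_{-1}\|=(1+\sqrt K)N_1-\sqrt K\,d(t)$. Hence all conditions of Lemma C.2 hold at all times from $t_1=BT_\varepsilon$ on, for an integer $B$ depending only on $\mu$, $\alpha$ and $\varepsilon$.

After $t_1$, an unforced pull of a suboptimal arm is a pull of the challenger. Arm 1 is pulled only when $N_1\le\|N_{-1}\|$. Lemmas C.2 and C.3 give, for every $t\le\tau_\delta$,

$$t\le(1+C\varepsilon)T^\star(\beta(t,\delta)+w)+2t_1+2K(t^\alpha+1).$$

By (2), it follows that $\tau_\delta\le(1+C\varepsilon)T^\star L+C_{\mu,\alpha,\varepsilon}T_\varepsilon$. Take expectations, divide by $L$, let $\delta\to0$, and then let $\varepsilon\to0$. ∎
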